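# A Short Proof for Large-Scale Collective Entity Matching, with a Correction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rastogi, Dalvi and Garofalakis scale a collective entity matcher by running it on small neighborhoods that exchange messages. Their main theorem says that two such schemes, SMP and MMP, are sound, consistent and linear in the number of neighborhoods for every well-behaved matcher. We give a short proof of all of these assertions but one. Soundness follows from three uses of a single inclusion and needs no supermodularity. The remaining assertion, the consistency of MMP, is false, as we show on ten entities. Postponing one step of MMP repairs it, and we prove the whole theorem for the repaired scheme.

## 1. INTRODUCTION

*Entity Matching (EM)* asks which records of a data set describe the same object. A *collective* matcher lets these decisions support one another, as in the following instance adapted from [8].

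EXAMPLE 1. *Let $a,b,c$ be three pairs of author references. Matching a pair costs 5. Because of coauthorship, matching both $a$ and $b$ earns 8, and so does matching both $b$ and $c$. The set $\{a,b,c\}$ scores $+1$, while each of its nonempty proper subsets has a negative score.*

Collective inference, for instance with Markov Logic Networks [10], is expensive on large inputs. Rastogi, Dalvi and Garofalakis [8] therefore run the matcher on overlapping *neighborhoods*. Their simple message passing scheme (SMP) shares the matches found so far. Their maximal message passing scheme (MMP) also shares groups of pairs that stand or fall together. This lets it solve Example 1 even when no neighborhood sees all three pairs.

The proof in [8] that MMP is sound develops closure properties of these groups, proceeds by induction on their size, and ends with an informal argument from supermodularity. Consistency is asserted for both schemes without proof. We know of no later proof or correction. Appendix B discusses earlier work and the ideas we take from it.

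**Our Contributions.** We revisit the main theorem of [8], with the following results.

1. *A shorter proof:* Given correct positive evidence, a well-behaved matcher returns only correct matches. We observe that this fact covers every step of both schemes, including the probability test of MMP.

2. *A weaker hypothesis:* Soundness of MMP holds for every well-behaved probabilistic matcher. This is the generality announced in [8, Theorem 1], whereas the argument there needs supermodularity.

3. *A correction:* MMP is not consistent, so that clause of the theorem has no proof. A variant that differs in one line has all the claimed properties.

## 2. OVERVIEW

### 2.1 The Framework

Each scheme keeps a growing set of matches and a set of *active* neighborhoods. It evaluates an active neighborhood with the current matches as evidence, and reactivates every neighborhood whose evidence changes.

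MMP also links pairs that imply each other within a neighborhood. After each evaluation, it tests whether a linked group can be matched without lowering the global probability. Our variant, *deferred* MMP (DMMP), postpones this test until no neighborhood is active.

### 2.2 Theoretical Properties

A scheme is *sound* if it returns only matches that the matcher would return on the whole data set. It is *consistent* if all orders of evaluation give the same output. As in [8], running time is measured for neighborhoods of bounded size, and the probability tests are not charged (see Section 5.2).

THEOREM 1. *Let $\mathcal E$ be a well-behaved matcher, probabilistic in the case of MMP and DMMP. Then SMP, MMP and DMMP are sound and take time linear in the number of neighborhoods. SMP and DMMP are consistent. MMP need not be.*

Theorems 2–5 give the positive statements and are numbered like their counterparts in [8]. Theorem 6 gives the negative one.

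## 3. BLACK-BOX ABSTRACTION

We recall the model of [8]. Fix a finite set $E$ of entities, and write $D^2=D\times D$ for $D\subseteq E$.

### 3.1 Type-I Matcher

A *Type-I matcher* takes a set $D\subseteq E$ and disjoint sets $V_+,V_-\subseteq D^2$ of positive and negative evidence. It returns a set $\mathcal E(D,V_+,V_-)\subseteq D^2$. For $X\subseteq E^2$ we abbreviate

$$\mathcal E(D,X)=\mathcal E(D,X\cap D^2,\emptyset),\qquad O=\mathcal E(E,\emptyset).$$

Thus a scheme is sound when its output lies in $O$.

DEFINITION 1 (WELL-BEHAVED). *A matcher is* idempotent *if $Y=\mathcal E(D,V_+,V_-)$ implies $\mathcal E(D,Y,V_-)=Y$. It is* monotone *if its output can only grow when $D$ grows, when $V_+$ grows, or when $V_-$ shrinks. It is* well-behaved *if it has both properties.*

### 3.2 Type-II Matcher

DEFINITION 2 (TYPE-II MATCHER). *A* Type-II*, or probabilistic, matcher has a distribution $P_D$ on the subsets of $D^2$ for each $D$. A subset is* feasible *if it contains $V_+$ and avoids $V_-$. The output $\mathcal E(D,V_+,V_-)$ is a most likely feasible set, with ties broken in favor of larger size.*

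Appendix A treats supermodular Type-II matchers. The proofs of Theorems 2–5 do not use it.

## 4. COVERING

A *cover* $\mathcal C$ is a family of subsets of $E$, the neighborhoods, whose union is $E$. Let $n$ be their number and $k$ their maximum size. Let $f(k)$ bound the time of one call to $\mathcal E$ on a neighborhood.

DEFINITION 3 (CLOSED SET). *A set $F\subseteq E^2$ is* closed *if $\mathcal E(C,F)\subseteq F$ for every $C\in\mathcal C$.*

## 5. MESSAGE PASSING

Algorithm 1 describes all three schemes. Here $A$ holds the active neighborhoods and $S$ the matches. Lines 4 and 6 are defined in Section 5.2.

---

**Algorithm 1** Message passing. **Inputs:** matcher $\mathcal E$, cover $\mathcal C$

1: $A\leftarrow\mathcal C$; $S\leftarrow\emptyset$; $G\leftarrow$ the empty graph
2: **while** $A\neq\emptyset$ **do**
3: &emsp; remove any $C$ from $A$
4: &emsp; $G\leftarrow G\cup G_C(S)$
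5: &emsp; ADD$(\mathcal E(C,S))$
6: &emsp; TEST
7: **return** $S$

ADD$(X)$: put into $A$ every $D\in\mathcal C$ such that $D^2$ meets $X\setminus S$; then set $S\leftarrow S\cup X$.

---

### 5.1 Simple Message Passing Scheme (SMP)

SMP omits lines 4 and 6. The following theorem is proved in Appendix C.1.

THEOREM 2. *For a well-behaved matcher, SMP terminates, is sound, and returns the least closed set. In particular, it is consistent.*

**Running Time** A neighborhood $C$ re-enters $A$ only when $S$ gains a pair of $C^2$. Hence, in all three schemes, it is evaluated at most $k^2+1$ times.

To implement ADD, keep for each pair a list of the neighborhoods containing it. These lists have total length at most $k^2n$. Each is read once, when its pair enters $S$, to activate those neighborhoods and update their evidence. Since an evaluation in SMP makes one call to $\mathcal E$, we obtain:

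THEOREM 3. *SMP takes time $O(k^2f(k)n)$.*

### 5.2 Maximal Message Passing Scheme (MMP)

**Messages** Let $G_C(S)$ be the graph on the vertex set $C^2$ in which distinct pairs $p,q$ are adjacent when

$$q\in\mathcal E(C,S\cup\{p\})\quad\text{and}\quad p\in\mathcal E(C,S\cup\{q\}).$$

A *message* is a connected component of $G$. In [8], the components of each $G_C(S)$ are computed first and overlapping ones are then merged, which gives the same sets.

**The test** A message $M$ *passes* if $P_E(S\cup M)\ge P_E(S)$. The two remaining schemes differ only in line 6.

- **MMP** [8, Algorithm 3]: if some message $M\not\subseteq S$ passes, call ADD$(M)$ for one such $M$.
- **DMMP**: if $A=\emptyset$, call ADD on the union of all passing messages.

Everything we prove about MMP also holds if its test is repeated until no new message passes. The following theorem is proved in Appendix C.2.

THEOREM 4. *For a well-behaved Type-II matcher, MMP and DMMP terminate and are sound, and DMMP is consistent.*

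**Running Time** Line 4 makes at most $k^2$ calls to $\mathcal E$. The edges of $G_C(S)$ can be read off in time linear in the total output of these calls. Appending them to the adjacency lists of $G$ merges the messages. So each of the at most $(k^2+1)n$ evaluations costs $O(k^2f(k))$, and we obtain:

THEOREM 5. *Apart from the tests in line 6, MMP and DMMP take time $O(k^4f(k)n)$.*

The accounting follows [8], which assumes that $P_E$ is cheap to evaluate and charges for computing and merging messages. In our implementation, a test reads its message by traversing $G$. Keeping the components explicitly would instead take $O(k^2)$ union–find operations per evaluation.

## 6. A COUNTEREXAMPLE

THEOREM 6. *There is a well-behaved, supermodular Type-II matcher on ten entities, and a cover by three neighborhoods, such that one order of MMP returns five matches and another returns none.*

**Proof:** We extend Example 1. Let $a,b,c,d,e$ be five disjoint pairs of entities, with weights

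$$-5,\quad -5,\quad -5,\quad -12,\quad -3.$$

Give every other pair weight $-1$. We write sets of pairs as words. The score $w(X)$ is the total weight of $X$, plus 8 for each of $ab,bc,cd,de$ that $X$ contains. Let $P_D(X)$ be proportional to $\exp w(X)$ for $X\subseteq D^2$. The bonuses are positive, so this matcher is supermodular, and it is well-behaved by Proposition 1 in Appendix A.

Let $C_1,C_2,C_3$ consist of the entities of $ab$, $bc$ and $cde$, respectively. The pairs of weight $-1$ are returned only when given as evidence. They therefore remain singleton messages that fail the test, and we ignore them. The nonempty subsets in $C_3$ score as follows.

| $X$ | $c$ | $d$ | $e$ | $cd$ | $ce$ | $de$ | $cde$ |
|---|---|---|---|---|---|---|---|
| $w(X)$ | −5 | −12 | −3 | −9 | −8 | −7 | −4 |

Also $w(ab)=w(bc)=-2$, so no neighborhood finds a match while $S=\emptyset$. In that state, $C_1$ contributes the edge $ab$ and $C_2$ the edge $bc$. In $C_3$, evidence $c$ or evidence $d$ yields $cde$, while evidence $e$ yields only $e$. So $C_3$ contributes the single edge $cd$.

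*Order $C_1,C_2,C_3,\dots$* The message $ab$ fails. It then grows to $abc$, which scores $+1$ and passes. Given $c$, the neighborhood $C_3$ matches $d$ and $e$. The output is $abcde$.

*Order $C_3,C_2,C_1$.* The message $e$ fails throughout. The other message is successively $cd$, $bcd$ and $abcd$, with scores $-9$, $-6$ and $-3$. Nothing passes and no neighborhood is reactivated. The output is empty. □

The cause is that a set that would pass, here $abc$, can be absorbed into a message that fails. DMMP removes the dependence on order, but it need not equal the best run of MMP: here it returns the empty set. It always finds the matches of SMP, and it solves Example 1 with the cover $\{C_1,C_2\}$.

# APPENDIX

## A. MONOTONICITY OF MATCHERS

A Type-II matcher is *supermodular* if each $P_D$ is positive and $w=\log P_D$ satisfies

$$w(Y\cup\{p\})-w(Y)\ \ge\ w(X\cup\{p\})-w(X)\qquad\text{for }X\subseteq Y,\ p\notin Y.$$

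Theorem 4 of [8] is phrased for supermodular matchers, which that paper states without proof to be well-behaved. We supply the standard argument, due to Topkis [11].

PROPOSITION 1. *A supermodular matcher is idempotent and is monotone in $V_+$ and $V_-$. If each $P_D$ is proportional to $P_E$ on the subsets of $D^2$, it is also monotone in $D$, and hence well-behaved.*

**Proof:** Let $X=\mathcal E(D,V_+,V_-)$ and $Y=\mathcal E(D,V'_+,V'_-)$, where $V_+\subseteq V'_+$ and $V'_-\subseteq V_-$. Adding the pairs of $X\setminus Y$ one at a time gives

$$w(X\cup Y)-w(Y)\ \ge\ w(X)-w(X\cap Y)\ \ge\ 0,$$

where the last step holds because $X\cap Y$ is feasible for the first call. Since $X\cup Y$ is feasible for the second call, the tie-breaking rule forces $X\subseteq Y$.

Every feasible proper superset of $X$ is less likely than $X$, which gives idempotence. Finally, under proportionality, a call on $D$ is a call on $E$ with $E^2\setminus D^2$ added to the negative evidence. □

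Some link between $P_D$ and $P_E$ is necessary, such as monotonicity in $D$ itself. Otherwise a neighborhood could favor a pair that $P_E$ rejects, and even SMP would be unsound.

**The definition as printed** Definition 6 of [8] omits the condition $p\notin Y$. Taken literally, with $Y=X\cup\{p\}$, it says that adding a match never raises the probability. This excludes the running example of [8] and is evidently unintended.

For completeness, a well-behaved matcher of this degenerate kind does make MMP consistent. Since $P_E(O)\ge P_E(\emptyset)$, the probability is constant on the subsets of $O$, so every message inside $O$ passes. The last iteration adds nothing, so all such messages end up in $S$. By Appendix C.2, $S\subseteq O$ and every other message avoids $O$. The output is therefore $O\cap\bigcup_{C\in\mathcal C}C^2$ in every order.

## B. A BRIEF SURVEY OF RELATED TECHNIQUES

• *Entity Matching:* Overlapping neighborhoods appear in the canopies of McCallum et al. [7], and Whang et al. [12] let blocks exchange results iteratively. Benjelloun et al. [3] prove order independence in a different black-box model. The closest work is [8], from which we take the model, the schemes and the count of evaluations. Inclusion (1) below extends its Proposition 6 to negative evidence, and our treatment of line 4 is the base case of its Lemma 1. The new step is to read the probability test as a further instance of (1).

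• *Chaotic Iteration:* Monotone, inflationary updates reach their least common fixpoint in any fair order. This principle goes back to Cousot and Cousot [4]; see Apt [1, 2], and [5] for recent parallel versions. Our consistency argument for SMP is that of [2, Lemma 2.3 and Theorem 2.4], written out for this setting. The principle does not apply to MMP, whose test is not monotone. Deferring the non-monotone step resembles stratified evaluation in Datalog and the round-based implementation in [8, Section 6.3].

• *Partial Optimality:* Certifying part of a global optimum through an auxiliary problem is a familiar idea in energy minimization [6, 9]. Those methods use submodular inequalities, whereas we use only the behavior of the optimizer.

## C. PROOFS

All three schemes terminate, since no neighborhood is evaluated more than $k^2+1$ times (Section 5.1). Soundness rests on one inclusion, which is monotonicity followed by idempotence:

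$$V_+\subseteq O\quad\Longrightarrow\quad \mathcal E(D,V_+,V_-)\ \subseteq\ \mathcal E(E,O,\emptyset)=O.\tag{1}$$

### C.1 Simple Message Passing

THEOREM 2 (RESTATED). *For a well-behaved matcher, SMP terminates, is sound, and returns the least closed set.*

**Proof:** By (1), line 5 preserves $S\subseteq O$. This is soundness.

If $F$ is closed and $S\subseteq F$, then $\mathcal E(C,S)\subseteq\mathcal E(C,F)\subseteq F$. So line 5 never takes $S$ out of a closed set. When $A$ is empty after line 5, every $C$ was last evaluated on the current evidence $S\cap C^2$, since any change would have reactivated it. So $S$ is then closed, and it is the least closed set. □

### C.2 Maximal Message Passing

THEOREM 4 (RESTATED). *For a well-behaved Type-II matcher, MMP and DMMP terminate and are sound, and DMMP is consistent.*

**Proof:** *Soundness.* We show that, throughout the run, $S\subseteq O$ and no edge of $G$ has exactly one end in $O$. Both statements hold initially.

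- *Line 4.* If $pq$ is a new edge and $p\in O$, then $q\in\mathcal E(C,S\cup\{p\})\subseteq O$ by (1).
- *Line 5.* We have $\mathcal E(C,S)\subseteq O$ by (1).
- *Line 6.* Suppose that $M\not\subseteq S$ passes. For the analysis only, consider
$$Y=\mathcal E\bigl(E,\ S,\ E^2\setminus(S\cup M)\bigr).$$
Then $S\subseteq Y\subseteq S\cup M$. Moreover $Y\ne S$, because $S\cup M$ is feasible, larger than $S$, and at least as likely. By (1), $Y\subseteq O$, so $M$ meets $O$. Since $M$ is connected and no edge leaves $O$, we get $M\subseteq O$.

*Consistency of DMMP.* Divide the run into phases, each ending when line 6 finds $A$ empty. Within a phase, only line 5 changes $S$. By the argument of C.1, a phase that starts from $S_0$ ends with $S$ equal to the least closed superset of $S_0$.

At that moment, each $C$ has contributed $G_C(S)$ in its last evaluation. Its earlier contributions are subgraphs of $G_C(S)$ by monotonicity. Hence $G=\bigcup_{C\in\mathcal C}G_C(S)$.

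Thus $S_0$ determines $S$, $G$, and the union $X$ of the passing messages. If $X\subseteq S$, the run stops. Otherwise the next phase starts from $S\cup X$. Every run starts from $\emptyset$, so all runs return the same set. □
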